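# Testing Forecasters Who Collude in Public

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several uninformed forecasters are tested together. They share no secret, may talk only in public, and face a Nature that reacts to everything said so far. The forecasters and Nature are polynomial-size circuits. We determine when the forecasters can jointly manipulate every efficient *betting test*, a class of tests that a true expert is likely to pass whatever the others do. With a fixed number of forecasters and polynomially many outcomes, they can do so if and only if cryptographic key agreement exists or PPAD is easy, each statement being understood for infinitely many problem sizes. If neither holds, one explicit test rejects all but at most one of them, with probability close to one against a suitable Nature. For cross-calibration with binary outcomes, PPAD drops out: a growing number of false experts can reach any given accuracy, within a horizon independent of their number, if and only if key agreement exists.

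# 1 Introduction

A tester who knows nothing about a stochastic process receives probability forecasts from several people who claim to understand it. Perhaps none of them does. Can she find this out without putting a true expert at risk?

With one forecaster the answer is largely negative. Foster and Vohra (1998) showed that a false expert can be calibrated by randomizing, even if Nature reacts to his past forecasts. Sandroni (2003), Vovk and Shafer (2005), and Olszewski and Sandroni (2008) extended this conclusion to very general tests.

Feinberg and Stewart (2007) proposed that several false experts are in a weaker position. Their cross-calibration test checks each forecaster conditional on everyone's forecasts. Like the test of Al-Najjar and Weinstein (2008), it is effective when a true expert is present. Feinberg and Stewart also saw a reason for hope when none is: false experts must randomize in order to be calibrated, and must agree in order to be cross-calibrated. With independent coins these aims conflict. A strict version of their test cannot be jointly manipulated, although it rejects some true experts.

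Two ways around this conflict are known. In the first, due to Feinberg and Stewart (2007, Proposition 4), one false expert encodes his random choices in the digits of his first forecast, and the others follow him. This fails if Nature reacts to forecasts, since Nature can read the digits too. In the second, due to Olszewski and Sandroni (2009), a fixed-point theorem supplies independent strategies that are likely to pass, for a broad class of tests that rarely reject the truth. That argument gives no feasible way of finding the strategies. It thus remains to be asked whether false experts who start without a common secret can actually carry out a joint manipulation.

We answer this question for *betting tests*. In such a test the tester places efficiently computable bets at the odds that each forecaster announces, and rejects him if she grows rich. The bets against one forecaster may depend on the current forecasts of the others. This is a standard way of controlling Type I error in sequential testing (see Vovk and Shafer (2005) and Choe and Ramdas (2021)). A lone false expert can efficiently manipulate every betting test, so any power these tests have comes from the presence of several forecasters.

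Our main result, Theorem 1, is an equivalence. Efficient false experts can jointly manipulate every betting test, against every efficient Nature, if and only if at least one of the following holds:

- *key agreement* exists, so that two parties can create a secret by talking in public;
- *PPAD is easy*, so that approximate Nash equilibria of arbitrary two-player games can be computed efficiently.

If both fail, a single test has the two properties that Feinberg and Stewart sought. It is unlikely to reject a true expert, and for any efficient false experts there is an efficient Nature against which it is likely to reject all but at most one.

PPAD is widely believed to be hard, and key agreement to exist. Under these beliefs, the theorem says that false experts can defeat every betting test, and that any way of defeating ours can be turned into public-key cryptography. This is a strong requirement: Impagliazzo and Rudich (1989) showed that black-box methods cannot build key agreement from one-way functions.

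The work lies in proving necessity. The test forces the forecasters to agree closely. Without key agreement, a number on which two parties agree closely can be predicted from their conversation (Proposition 4). A predictable forecaster, in turn, can be defeated unless he finds a fixed point. These steps do not combine directly, because a predictor is accurate only on the distribution of conversations for which it was built. Once Nature uses it, that distribution changes, and rebuilding it in every period could take exponential resources. We build the predictor for a fictitious Nature that sees the current forecast. The agreement enforced by the test keeps the fictitious and real processes within bounded relative entropy over a polynomially long block of periods. The predictor then has to be rebuilt only a bounded number of times.

Proposition 4 also applies to cross-calibration itself. With binary outcomes, a growing number of false experts can be approximately cross-calibrated within a horizon independent of their number if and only if key agreement exists (Proposition 5).

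Fortnow and Vohra (2009) and Chung, Lui, and Pass (2013) study computational limits on a single forecaster. They allow general efficient tests, some of which are hard even for a lone false expert. The link between deterministic calibration and Nash equilibrium is due to Kakade and Foster (2008), and Hazan and Kakade (2012) used it to prove that deterministic weak calibration is PPAD-hard. One component of our test adapts their idea. Our two manipulating strategies follow the minimax and fixed-point procedures distinguished by Foster and Hart (2021); see Farina and Perdomo (2026) for efficient procedures of the first kind.

That cryptography *suffices* to replace a correlating device is familiar from Gossner (1998), Dodis, Halevi, and Rabin (2000), and Urbano and Vila (2002). Halpern, Pass, and Seeman (2014) use it to circumvent PPAD-hardness in repeated games. The closest work on *necessity* is that of Hubáček, Nielsen, and Rosen (2013), on implementing correlated equilibria, and of Haitner, Nissim, Omri, Shaltiel, and Silbak (2018), who obtain key agreement from protocols whose output bits are computationally correlated. Both concern a conversation followed by a single choice. Our adversary must predict polynomially many real-valued choices while influencing the conversation.

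The scope of Theorem 1 should be kept in mind. It concerns circuits, its statements hold for infinitely many problem sizes, and its test uses a growing number of outcomes. Proposition 3 shows that the last feature is unavoidable.

# 2 Betting Tests

All objects are indexed by a size parameter $n$. A procedure is *efficient* if it is carried out by randomized Boolean circuits of size polynomial in $n$. We ignore the exponentially small errors that arise when circuits sample from rational or uniform distributions. Logarithms are natural unless marked otherwise.

There is a set $S$ of $d$ outcomes and a horizon $T$, with $d$ and $T$ at most polynomial in $n$. The number $M\ge2$ of forecasters is fixed, except in Proposition 5. Each period $t$ opens with a public conversation among the forecasters. Then, simultaneously, each forecaster $j$ announces a rational vector $p^j_t\in\Delta(S)$ and Nature chooses $\omega_t\in S$.

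The *record* consists of all messages, forecasts, and outcomes so far. Everyone, including Nature, observes it. The forecasters and Nature have independent private coins and may keep private memory. A *false expert* is any forecaster whose strategy is chosen before Nature's.

A *betting test* is a deterministic algorithm that runs in time polynomial in $n$ and the length of its input. Given the record and the current forecasts, it outputs for each $j$ a payoff vector $e^j_t$ indexed by $S$, with

$$e^j_t\ge0\qquad\text{and}\qquad\langle e^j_t,p^j_t\rangle\le1 .$$

The tester's capital against $j$ is $K^j_0=1$ and $K^j_t=K^j_{t-1}\,e^j_t(\omega_t)$. Forecaster $j$ *fails at level* $\alpha\in(0,1)$ if $K^j_t\ge1/\alpha$ for some $t\le T$, and passes otherwise. The tester may divide her capital into *accounts* that bet separately. This is again a betting test, whose payoff vector is the capital-weighted average of those of the accounts.

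Let $I$ be an infinite set of sizes. A test is *jointly manipulable on* $I$ if there are efficient false experts such that, for every efficient Nature and every $\alpha$,

$$\limsup_{n\in I}\ \Pr(\text{some forecaster fails at level }\alpha)\le M\alpha .$$

This is the guarantee that Proposition 1 gives to $M$ true experts.

*Key agreement exists on* $I$ if there is an efficient protocol in which two parties with independent coins talk and then output bits $a$ and $b$, with two properties along $I$. First, $\Pr(a\ne b)$ is negligible, that is, eventually smaller than every inverse polynomial. Second, every efficient observer of the conversation guesses $a$ with probability at most negligibly above $1/2$.

*PPAD is easy on* $I$ if circuits of size polynomial in $n$ solve, for each $n\in I$, all instances of length at most $n$ of the PPAD-complete problem End-of-Line.

We use three known results from complexity theory.

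**Fact 1** (Papadimitriou (1994); Chen, Deng, and Teng (2009)). *Given a circuit for a Sperner labelling of the standard triangulation of a simplex of any dimension, finding a fully labelled cell reduces in polynomial time to End-of-Line. End-of-Line reduces in polynomial time to finding a $1/m$-equilibrium of an $m\times m$ game with payoffs in $[0,1]$.*

**Fact 2** (Yao's XOR lemma; see Goldreich, Nisan, and Wigderson (2011)). *Suppose that every efficient observer of a protocol guesses an output bit with probability at most $1-\gamma(n)$ for large $n$. If $r$ is at most polynomial, every efficient observer of $r$ independent runs guesses the parity of the $r$ bits with probability at most $\frac12+\frac12(1-2\gamma)^r+o(1)$.*

**Fact 3** (Holenstein (2005)). *Suppose that an efficient protocol has $\Pr(a=b)\ge(1+\varepsilon)/2$ and that, conditional on $a=b$, every efficient observer guesses $a$ with probability at most $1-\delta/2$ for large $n$. If the constants satisfy $\delta>(1-\varepsilon)/(1+\varepsilon)$, then key agreement exists.*

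The reductions behind Facts 2 and 3 treat each $n$ separately, so both facts hold along any infinite set of sizes.

# 3 A True Expert

A *true expert* announces the conditional distribution of $\omega_t$ given the record. He is protected against every Nature and every rival, efficient or not.

**Proposition 1** *In any betting test, a true expert fails at level $\alpha$ with probability at most $\alpha$.*

**Proof.** Since all coins are independent, $\omega_t$ is independent of the current forecasts given the record. Hence $K^j_t$ is a nonnegative supermartingale with $K^j_0=1$. By Ville's (1939) maximal inequality, it reaches $1/\alpha$ with probability at most $\alpha$. ■

# 4 False Experts: What Joint Manipulation Requires

## 4.1 Two Ways to Manipulate

Both strategies in this subsection control the total capital $K_t=\sum_jK^j_t$. Fix the record before period $t$. Let $e(p^1,\dots,p^M)$ be the average of the vectors $e^j_t$ with weights proportional to $K^j_{t-1}$, so that $K_t=K_{t-1}\,e(\omega_t)$. (If $K_{t-1}=0$, there is nothing left to control.) Put $\delta=1/(nT)$. It suffices to randomize the forecasts so that, given the record and Nature's coins,

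$$\mathbb E\,[\,e(p^1,\dots,p^M)(\omega)\,]\le1+O(\delta)\qquad\text{for every }\omega\in S. \tag{1}$$

Ville's inequality then bounds the probability that $K_t$ ever reaches $1/\alpha$ by $M\alpha(1+O(\delta))^T$, which tends to $M\alpha$.

**Proposition 2** *If key agreement exists on $I$, every betting test is jointly manipulable on $I$.*

**Proof.** Suppose first that the forecasters share a secret random string. In each period they all run the same deterministic computation, which produces $x_1,\dots,x_R\in\Delta(S)$. Given $x_r$, it chooses a forecast $p_r$ on a fixed rational grid with $p_r\ge(1-\delta)x_r$ and with all coordinates at least $\delta/(2d)$. It sets $g_r=e(p_r,\dots,p_r)$, so that

$$0\le g_r\le 2d/\delta\qquad\text{and}\qquad\langle g_r,x_r\rangle\le1/(1-\delta).$$

It obtains $x_{r+1}$ by the multiplicative weights update with gain vector $g_r$. By the standard regret bound (Cesa-Bianchi and Lugosi (2006), Theorem 2.2), a polynomially large $R$ gives

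$$\frac1R\sum_rg_r(\omega)\le\frac1R\sum_r\langle g_r,x_r\rangle+\delta\qquad\text{for every }\omega .$$

The forecasters use fresh bits of their string to draw $r$ uniformly, and all announce $p_r$. This gives (1).

To create the string, forecaster 1 draws it before the first forecast. For each of its bits and each other forecaster, he runs the key agreement protocol and publishes the sum modulo 2 of the bit and the key. Along $I$, everyone recovers the string except with negligible probability. Replacing the keys one at a time by independent random bits shows that no efficient observer of the conversation can distinguish the string from an independent one. The rest of the play, including the verdict, can be simulated efficiently from the conversation and the string. The probability of failure therefore changes by a negligible amount. ■

The first part of this proof also shows that a lone false expert can manipulate every betting test, with no assumption.

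**Proposition 3** *If PPAD is easy on some infinite set, every betting test is jointly manipulable on some infinite set. If $d$ is bounded, every betting test is jointly manipulable on the set of all sizes, with no assumption.*

**Proof.** Let $u$ be the uniform distribution on $S$. Given $x\in\Delta(S)$, each forecaster privately draws $\xi^j$ uniformly from $\Delta(S)$. He announces $(1-3\delta)x+\delta\xi^j+2\delta u$, rounded to a fixed rational grid so that no coordinate moves by more than $\delta/d$. Let $g(x)$ be the expectation of $e(p^1,\dots,p^M)$. Each forecast is at least $(1-3\delta)x$ and has coordinates at least $\delta/d$, so

$$0\le g(x)\le d/\delta\qquad\text{and}\qquad\langle g(x),x\rangle\le1/(1-3\delta).$$

Replacing $x$ by $x'$ changes the distribution of each forecast by at most $d\|x-x'\|_1/\delta$ in total variation. Thus $g$ has a polynomial Lipschitz constant.

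Let $\varphi(x)$ be the Euclidean projection of $x+g(x)$ onto $\Delta(S)$, and let $\mathbf 1_\omega$ be the point mass at $\omega$. If $\|\varphi(x)-x\|_1\le\rho$, the projection inequality gives

$$\langle g(x),\mathbf 1_\omega-\varphi(x)\rangle\le\langle\varphi(x)-x,\mathbf 1_\omega-\varphi(x)\rangle\le\rho .$$

Hence $g(x)(\omega)\le\langle g(x),x\rangle+\rho(1+d/\delta)$, and an inverse polynomial $\rho$ yields (1).

To find such an $x$, triangulate $\Delta(S)$ with a sufficiently small inverse polynomial mesh. By Hoeffding's inequality and a union bound, one list of polynomially many samples of $(\xi^1,\dots,\xi^M)$ estimates $g$ to any prescribed inverse polynomial accuracy, at every vertex and after every record. Wire this list into the circuits, and let $\hat\varphi$ be the resulting estimate of $\varphi$. Label each vertex $x$ by an outcome $\omega$ with $x(\omega)>0$ and $\hat\varphi(x)(\omega)\le x(\omega)$. This is a Sperner labelling. With fine enough mesh and accuracy, a vertex $x$ of a fully labelled cell satisfies $\varphi(x)(\omega)\le x(\omega)+\rho/(2d)$ for every $\omega$. Hence $\|\varphi(x)-x\|_1\le\rho$.

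If $d$ is bounded, there are polynomially many cells, and exhaustive search finds one that is fully labelled. In general, Fact 1 gives an End-of-Line instance of length at most $n^c$ for some constant $c$. It can be solved efficiently whenever $n=\lfloor m^{1/c}\rfloor$ and $m$ belongs to the set on which PPAD is easy. In either case the computation can be made deterministic, so all forecasters obtain the same $x$. ■

## 4.2 Agreement Without Secrecy

We now show that, without key agreement, an observer can predict a party's output about as well as the other party can. We need this in mean square, and at errors as small as an inverse polynomial.

**Proposition 4** *Suppose that key agreement does not exist on $I$. Let an efficient two-party protocol have outputs $X,Y\in[0,1]$ with $\mathbb E(X-Y)^2\le\eta$, where $1/\eta$ is at most polynomial in $n$. Then there is an efficient deterministic function $Z\in[0,1]$ of the conversation such that*

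$$\mathbb E(X-Z)^2\le100\,\eta\qquad\text{for infinitely many }n\in I.$$

**Proof.** We may assume that $\eta<1/100$ for all large $n\in I$, since otherwise there is nothing to prove. Extend the protocol as follows. The first party publishes two independent uniform points of $[0,1]$. Call the smaller $U$ and the larger $V$. If $X\in[U,V]$, she says so, and both parties output 0. Otherwise they output

$$a=\mathbf 1\{X>V\}\qquad\text{and}\qquad b=\mathbf 1\{Y>(U+V)/2\}.$$

If $a\ne b$, both points lie on the same side of $X$ as $Y$ does, and their distances from $X$ sum to at most $2|X-Y|$. Given $X$ and $Y$, this has probability at most $2(X-Y)^2$. Therefore $\Pr(a\ne b)\le2\eta$.

Let $\gamma=40\eta$. We claim that some efficient observer guesses $a$ with error probability at most $\gamma$ for infinitely many $n\in I$. Suppose not. Run the protocol $r=\lceil1/\gamma\rceil\le2/\gamma$ times, and let each party output the parity of its bits. The parities differ with probability at most $2\eta r\le1/10$. By Fact 2, an efficient observer guesses the first parity with probability at most $\frac12+\frac12e^{-2}+o(1)<0.58$. Conditional on agreement, this probability is below $0.65$. Fact 3, with $\varepsilon=0.8$ and $\delta=0.7$, gives key agreement on $I$, a contradiction.

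Fix such an observer, which we may take to be deterministic, and fix the conversation of the original protocol. Let $\hat a(U,V)$ be the observer's guess when it is told that $X\notin[U,V]$. For $x\in[0,1]$ define

$$\Lambda(x)=\Pr_{U,V}\big(x\notin[U,V]\text{ and }\hat a(U,V)\ne\mathbf 1\{x>V\}\big).$$

For the sizes given by the claim, $\mathbb E\Lambda(X)\le\gamma$. If both points fall strictly between $x$ and $x'$, the guess is wrong for one of $x$ and $x'$. Hence

$$\Lambda(x)+\Lambda(x')\ge(x-x')^2. \tag{2}$$

The function $\Lambda$ is 2-Lipschitz, and can be estimated from the conversation by sampling $U$ and $V$. A search over a polynomial grid therefore finds $Z$ with $\mathbb E[\Lambda(Z)-\min\Lambda]\le\eta$. By (2),

$$\mathbb E(X-Z)^2\le\mathbb E\Lambda(X)+\mathbb E\Lambda(Z)\le2\gamma+\eta=81\eta .$$

Fixing the best coins for the search makes $Z$ deterministic. ■

Our first application is to cross-calibration. Let $S=\{0,1\}$ and let there be $n$ forecasters. Divide $[0,1]$ into $m$ equal intervals, and let $x^j_t$ be the midpoint of the interval containing the probability that $j$ assigns to outcome 1. The *cross-calibration score* of $j$ is

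$$s^j=\frac1T\sum_{l}\Big|\sum_{t:\,(x^1_t,\dots,x^n_t)=l}(\omega_t-x^j_t)\Big|,$$

where $l$ ranges over profiles of midpoints. This is a finite-horizon form of the test of Feinberg and Stewart, with each profile weighted by its frequency.

**Proposition 5** *(i) Suppose that key agreement exists on $I$. For every $\varepsilon>0$ there are constants $m$ and $T$, and $n$ efficient false experts, such that $\limsup_{n\in I}\mathbb E\max_js^j\le\varepsilon$ against every efficient Nature.*

*(ii) Suppose that key agreement does not exist on $I$. For every $m$, every horizon $T\le\frac13\log_2n$, and any $n$ efficient false experts, there is an efficient Nature for which*

$$\limsup_{n\in I}\ \Pr\Big(\frac1n\sum_js^j\ge\frac13\Big)=1 .$$

**Proof.** (i) For suitable $m$ and $T$, a single forecaster has a randomized strategy with expected score below $\varepsilon$ against every Nature (Foster and Vohra (1998)). The forecasters create a common string as in Proposition 2, and all use it to play this strategy. Their forecasts coincide, so each score equals that of the single forecaster.

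(ii) Consider the following two-party protocol. Public fair coins assign each forecaster to one of the parties, and a period $t$ is drawn publicly and uniformly. The parties simulate the play, with outcomes given by fair coins, until just before the announcements of period $t$. Each party outputs the sum of $x^j_t/n$ over its own forecasters.

The assignment is independent of the play, so the outputs satisfy $\mathbb E(X-Y)^2\le1/n$. Their sum is the average forecast $\bar x_t$. Let $Z$ be given by Proposition 4, and put $c_t=2Z$. Since $\bar x_t-c_t=(Y-X)+2(X-Z)$, we can fix an assignment for which

$$\sum_t\mathbb E|\bar x_t-c_t|\le21\,T/\sqrt n\qquad\text{for infinitely many }n\in I.$$

Average over the multiples $\theta$ of $1/n$ in $[\frac13,\frac23]$. For one of them, the event

$$\mathcal B=\{\text{for some }t,\ \theta\text{ lies weakly between }\bar x_t\text{ and }c_t\}$$

has probability $O(T/\sqrt n)$ when the outcomes are fair coins.

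Now let Nature choose $\omega_t=\mathbf 1\{c_t<\theta\}$. Whatever the forecasters' coins, fair outcomes reproduce this play with probability $2^{-T}$. Against this Nature, therefore, $\Pr(\mathcal B)=O(2^TT/\sqrt n)\to0$.

Outside $\mathcal B$ we have $\omega_t=\mathbf 1\{\bar x_t<\theta\}$, so the outcome is a function of the profile. There is then no cancellation within a profile, and $s^j=\frac1T\sum_t|\omega_t-x^j_t|$. The average score is at least $\frac1T\sum_t|\omega_t-\bar x_t|\ge\frac13$. ■

The factor $2^T$ in this proof is the price of using a predictor on a distribution for which it was not built. For the main theorem we must avoid paying it.

## 4.3 No Other Way to Manipulate

We now define a betting test, which we call the *equilibrium test*. Let $k=2n$ and $S=\{0,1,\dots,k\}$. Time is divided into $n$ blocks. Each has $2n^2$ *opening periods* followed by $\ell=n^{11}$ *scored periods*. The opening outcomes of a block, divided by $k$, are read as the entries of two $n\times n$ payoff matrices $A$ and $B$.

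For $z=(x,y)\in[0,1]^n\times[0,1]^n$, define

$$g(z)=\big(\Pi(x+Ay),\ \Pi(y+B^{\top}x)\big),\qquad\psi(z)=\Big(1-\frac1n\Big)z+\frac1n\,g(z),$$

where $\Pi$ is Euclidean projection onto the probability simplex. The map $g$ is $(1+n)$-Lipschitz in the Euclidean norm. Hence $\psi$ is a 2-Lipschitz map of $[0,1]^k$ into itself.

A point $z\in[0,1]^k$ is encoded by the distribution $\pi(z)$ that gives probability $(1+z_s)/(4k)$ to each outcome $s\ge1$ and the remainder to 0. A forecast $p$ is decoded by letting $z_s(p)$ be the point of $[0,1]$ nearest to $4k\,p(s)-1$. Thus $z(\pi(z))=z$. Put

$$G(p)=\pi\big(\psi(z(p))\big).$$

The tester keeps two kinds of accounts, and leaves any remaining capital idle.

*Block accounts.* Against each forecaster there is one account for each block, with initial capital $1/(2n)$. It bets only in the scored periods of that block. If the forecaster announces $p$, its payoff is

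$$1+\tfrac1{16}\langle G(p)-p,\ \mathbf 1_\omega-p\rangle .$$

*Comparison accounts.* For each pair $i<j$ there is one account against $i$ and one against $j$, each with initial capital $1/(2M)$. They bet in every period. If $i$ announces $p$ and $j$ announces $q$, define coordinatewise

$$r=1+\frac{q-p}{3(p+q)},$$

with $0/0=0$. The payoff vector against $i$ is $r/\langle r,p\rangle$, and that against $j$ is $r^{-1}/\langle r^{-1},q\rangle$.

All these payoffs are positive, have mean one under the relevant forecast, and are computable in polynomial time.

**Theorem 1** *For every fixed $M\ge2$, the following are equivalent.*

*(a) Every betting test is jointly manipulable on some infinite set.*

*(b) There are $\alpha,\beta\in(0,1)$, an infinite set $I$, and efficient false experts such that, against every efficient Nature,*

$$\liminf_{n\in I}\ \Pr(\text{at least two forecasters pass the equilibrium test at level }\alpha)\ge\beta .$$

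*(c) Key agreement exists on some infinite set, or PPAD is easy on some infinite set.*

**Proof.** Propositions 2 and 3 show that (c) implies (a). Taking $\alpha=1/(2M)$ and $\beta=1/2$ shows that (a) implies (b). We assume from now on that (c) is false, fix any efficient false experts, and show that (b) is false.

Measure the *disagreement* between two forecasts by

$$D(p,q)=\sum_{s\in S}\frac{(p(s)-q(s))^2}{p(s)+q(s)}\ \in[0,2].$$

**Lemma 1** *If the total disagreement $\sum_tD(p^i_t,p^j_t)$ is at least $12\log(2M/\alpha)$, then $i$ or $j$ fails at level $\alpha$, whatever the outcomes.*

**Proof of Lemma 1.** Write $r=1+u$, so that $|u|\le1/3$ and $r^{-1}=1-u+u^2/(1+u)$. With $D=D(p,q)$,

$$\langle r,p\rangle+\langle r^{-1},q\rangle=2-\langle u,q-p\rangle+\Big\langle\frac{u^2}{1+u},q\Big\rangle\le2-\frac D3+\frac D6=2-\frac D6 .$$

The product of the two payoffs does not depend on the outcome. By the inequality of arithmetic and geometric means, it equals

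$$\frac1{\langle r,p\rangle\langle r^{-1},q\rangle}\ge\Big(1-\frac D{12}\Big)^{-2}\ge e^{D/6}.$$

The product of the two accounts starts at $(2M)^{-2}$, so it reaches $\alpha^{-2}$. ■

The next lemma shows that Nature would win if it could see a forecast before choosing the outcome. A *fictitious block against* $i$ is played as follows. The opening outcomes spell out a given game, and in each scored period $\omega_t$ is drawn from $G(p^i_t)$. This is not a legal strategy for Nature, but the resulting play can be simulated efficiently.

**Lemma 2** *Fix a forecaster $i$, a block, and an efficient strategy of Nature for the earlier blocks. For all large $n$ there is a game such that, in the fictitious block against $i$, the block account against $i$ ends with capital at least $n$ with probability $1-o(1)$.*

**Proof of Lemma 2.** Call a forecast $p$ a *solution* if $z=z(p)$ satisfies $\|g(z)-z\|_\infty\le n^{-3}$. In that case write $z=(x,y)$ and $g(z)=(x',y')$. For every mixed strategy $w$, the projection inequality gives

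$$\langle Ay,w-x'\rangle\le\langle x'-x,w-x'\rangle\le2n^{-3}.$$

Since $\|A(y'-y)\|_\infty\le n^{-2}$, it follows that $\langle Ay',w-x'\rangle\le4n^{-2}$. The same holds for the column player. Thus $(x',y')$ is a $1/n$-equilibrium when $n\ge4$.

Suppose that, for infinitely many $n$, forecaster $i$ announces a solution in some scored period with probability at least $1/n$, whatever the game. There are $(2n+1)^{2n^2}$ games. Repeating the simulation $n^5$ times and fixing suitable coins therefore gives a polynomial-size circuit that finds a $1/n$-equilibrium of all of them. By duplicating strategies and rounding payoffs, this circuit finds a $1/m$-equilibrium of every $m\times m$ game with $m\le n/2$. By Fact 1, PPAD is then easy on an infinite set, contrary to our assumption. So for all large $n$ there is a game for which a solution appears with probability less than $1/n$. Choose this game.

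In a scored period, let $p=p^i_t$ and $v_t=G(p)-p$, and write the payoff as $1+\zeta_t$. Then $|\zeta_t|\le\|v_t\|_2/8<1/2$, and the conditional mean of $\zeta_t$ is $\|v_t\|_2^2/16$. Using $1/(1+\zeta)\le1-\zeta+2\zeta^2$, we get

$$\mathbb E\Big[\frac1{1+\zeta_t}\ \Big|\ \text{record},\,p^i_t\Big]\le1-\frac{\|v_t\|_2^2}{32}.$$

If the account grows by the factor $W$ over the block, it follows that

$$\mathbb E\Big[W^{-1}\exp\Big(\frac1{32}\sum_t\|v_t\|_2^2\Big)\Big]\le1. \tag{3}$$

Decoding is $4k$-Lipschitz in the maximum norm, and $z(G(p))-z(p)=(g(z)-z)/n$. So whenever $p$ is not a solution, $\|v_t\|_\infty\ge n^{-5}/8$. If no solution appears, then $\sum_t\|v_t\|_2^2\ge n/64$. By (3) and Markov's inequality,

$$\Pr(W<2n^2)\le\frac1n+2n^2e^{-n/2048}.$$

The account starts at $1/(2n)$, which proves the lemma. ■

Call a block *costly* for the pair $(i,j)$ if their disagreement over its scored periods is at least 1, or if its block account against $i$ ends with capital at least $n$. The central step is that a legal Nature can make a block costly with a probability that does not vanish as $n$ grows.

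**Lemma 3** *For every $\delta>0$ there is $\gamma>0$ with the following property. Fix a pair $(i,j)$, a block, an efficient strategy of Nature for the earlier blocks, and an infinite set $J$. The strategy can be extended efficiently to this block so that, for infinitely many $n\in J$, with probability at least $1-\delta$ the record $h$ preceding the block satisfies*

$$\Pr(\text{the block is costly for }(i,j)\mid h)\ge\gamma .$$

**Proof of Lemma 3.** We begin with two inequalities. The first is

$$\tfrac1k\|z(p)-z(q)\|_2^2\le16\,D(p,q). \tag{4}$$

To see this, fix $s\ge1$ and let $a\le b$ be the numbers $4k\,p(s)$ and $4k\,q(s)$ in increasing order. If $a\ge2$, then $z_s(p)=z_s(q)$. Otherwise put $b'=\min(b,2)$. Since $(b-a)^2/(a+b)$ increases in $b$ for $b\ge a$,

$$(z_s(p)-z_s(q))^2\le(b'-a)^2\le\frac{4(b'-a)^2}{a+b'}\le\frac{4(b-a)^2}{a+b}.$$

Summing over $s$ gives (4). The second inequality concerns relative entropy:

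$$\mathrm{KL}\big(\pi(\psi(z))\,\big\|\,\pi(\psi(c))\big)\le\tfrac4k\|z-c\|_2^2\qquad\text{for }z,c\in[0,1]^k. \tag{5}$$

Indeed, every encoded distribution gives probability at least $1/(4k)$ to each $s\ge1$ and at least $1/2$ to 0. Bounding relative entropy by the $\chi^2$ divergence yields

$$\mathrm{KL}(\pi(z)\,\|\,\pi(c))\le\Big(\frac1{4k}+\frac1{8k}\Big)\|z-c\|_2^2,$$

and $\psi$ is 2-Lipschitz.

Now take the game from Lemma 2. Let $\Pr^*$ and $\mathbb E^*$ refer to the play in which the present block is fictitious. Let $\tau$ be the first scored period in which the pair's disagreement, summed over the scored periods of this block, reaches 1. If there is none, let $\tau$ be the last period of the block. Whether $t\le\tau$ is known from the record before the announcements of period $t$. The disagreement over the scored periods up to and including $\tau$ is at most 3. The record through $\tau$ determines whether the block is costly, and by Lemma 2,

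$$\Pr\nolimits^*(\text{the block is costly})=1-o(1). \tag{6}$$

Consider the following two-party protocol. The second party runs forecaster $j$. The first runs the other forecasters and generates the outcomes, which she can do in the fictitious block because she knows $p^i_t$. They publicly draw a scored period $t$ of the block and a coordinate $s\in\{1,\dots,k\}$, both uniformly. They then play, publishing the record, until just before the announcements of period $t$. If $t>\tau$, both output 0. Otherwise they output

$$X=z_s(p^i_t)\qquad\text{and}\qquad Y=z_s(p^j_t).$$

By (4), $\mathbb E(X-Y)^2\le48/\ell$. Key agreement does not exist on $J$, so Proposition 4 applies with $\eta=50/\ell$. Running its predictor for every coordinate gives an efficient function $c_t\in[0,1]^k$ of the record such that, for infinitely many $n\in J$,

$$\mathbb E^*\sum_{t\le\tau}\tfrac1k\|z(p^i_t)-c_t\|_2^2\le5000. \tag{7}$$

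Here and below the sum runs over scored periods of the block.

We extend Nature's strategy as follows. It spells out the same game. In scored periods $t\le\tau$ it draws $\omega_t$ from $\pi(\psi(c_t))$, and for the rest of the block it chooses 0. This strategy is legal and efficient. Let $\Pr$ refer to the resulting play.

Condition on the forecasters' coins and on the play before the block, which have the same distribution under $\Pr^*$ and $\Pr$. Through $\tau$, the two processes then differ only in the conditional distributions of the scored outcomes. By the chain rule for relative entropy, (5), and (7), the distributions of the record through $\tau$ satisfy

$$\mathrm{KL}(\Pr\nolimits^*\|\Pr)\le\mathbb E^*\sum_{t\le\tau}\mathrm{KL}\big(G(p^i_t)\,\big\|\,\pi(\psi(c_t))\big)\le L,\qquad L=20000 .$$

The constant $L$ depends neither on $n$ nor on the sizes of the circuits.

Let $L(h)$ be the relative entropy of these two distributions conditional on $h$. Its mean is at most $L$. By Markov's inequality and (6), for large $n$ there is probability at least $1-\delta$ that both

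$$L(h)\le2L/\delta\qquad\text{and}\qquad\Pr\nolimits^*(\text{costly}\mid h)\ge1/2 .$$

For such $h$, the data processing inequality gives

$$\frac12\log\frac1{\Pr(\text{costly}\mid h)}\le L(h)+\log2 .$$

The lemma follows with $\gamma=\frac14e^{-4L/\delta}$. ■

We can now complete the proof of the theorem. Let $\alpha$, $\beta$, and $I$ be given. Put $\delta=\beta/(3M^2)$, take $\gamma$ from Lemma 3, and choose an integer $N$ with

$$\gamma N/4\ge12\log(2M/\alpha)\qquad\text{and}\qquad4/(\gamma^2N)\le\delta .$$

Assign $N$ of the first $N\binom M2$ blocks to each pair of forecasters. Apply Lemma 3 to these blocks in order, starting with $J=I$ and each time replacing $J$ by the infinite subset that the lemma provides. In the remaining blocks Nature chooses 0. The number of applications does not depend on $n$, so the resulting Nature is efficient. The conclusion of Lemma 3 holds for all the assigned blocks on a common infinite set $I'\subseteq I$.

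Fix a pair $(i,j)$ and a large $n\in I'$. By Markov's inequality, with probability at least $1-2\delta$, at least half of the pair's blocks have conditional probability at least $\gamma$ of being costly. The number of costly blocks minus the sum of these $N$ conditional probabilities is a sum of martingale differences, with variance at most $N/4$. By Chebyshev's inequality, it is below $-\gamma N/4$ with probability at most $\delta$. Hence, with probability at least $1-3\delta$, at least $\gamma N/4$ blocks are costly for the pair.

On this event, either some block account against $i$ reaches $n\ge1/\alpha$, or the pair's total disagreement is at least $\gamma N/4$ and Lemma 1 applies. In both cases $i$ or $j$ fails. Summing over pairs, the probability that at least two forecasters pass is at most $3\delta\binom M2<\beta/2$ for all large $n\in I'$. Thus (b) is false. ■
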